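# Metric Regularity without Topological Stability: A Regular Lipschitz System Whose Solution Set Is Not a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $C^1$ constraints the Mangasarian–Fromovitz constraint qualification characterizes both metric regularity and topological stability of the feasible set. For Lipschitz equations its counterpart is Clarke's maximal rank condition, which still implies metric regularity. We show that it does not imply topological stability. For some very large $p$ we construct a Lipschitz map $h:\mathbb R^{p+3}\to\mathbb R^p$ such that all convex combinations of its generalized Jacobians have rank $p$, although $h^{-1}(0)$ is not a topological manifold. All other level sets are smooth manifolds. Thus the submersion theorem and Ehresmann's fibration theorem fail under Clarke's condition even up to homeomorphism.

**Key Words.** Semi-infinite optimization, Generalized Jacobian, Maximal rank condition, Metric regularity, Topological stability.

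**AMS Classification.** 49J52, 90C31, 90C34, 57M30.

## 1. Introduction

Given a locally Lipschitz map $h:\mathbb R^n\to\mathbb R^p$ and a solution $z^0$ of $h(z)=0$, Clarke's maximal rank condition asks that all matrices in the generalized Jacobian $\partial h(z^0)$ have rank $p$ [7]. For nonsmooth equations it replaces the linear independence requirement in the Mangasarian–Fromovitz constraint qualification.

For $C^1$ data this qualification governs two kinds of stability. Robinson [22] showed it to be equivalent to metric regularity. Guddat, Jongen, and Rückmann [9] showed that, for compact feasible sets, it is equivalent to stability of the homeomorphism type. The semi-infinite versions, with the extended qualification EMFCQ, are due to Henrion and Klatte [11] and to Jongen, Twilt, and Weber [16]. The proof in [11] uses local coordinates in which the equations are linear and the inequalities describe an epigraph.

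Metric regularity carries over to Lipschitz data, see [3], [6], and [17]. Clarke's inverse function theorem provides the coordinates if all matrices in $\partial h(z^0)$ are invertible on a common $p$-dimensional subspace. Such a subspace exists for $p=1$ and $p=n$. In general, a convex compact family of surjections need not have one, as Izmailov [13] observed. Accordingly, the stability theorem of Jongen, Rückmann, and Shikhman [15] for complementarity constraints assumes a strengthened rank condition; see also [25] and, for the difficulties with the implicit function theorem, [8]. On the topological side, Kondo [19] proved that a Lipschitz map between compact manifolds which satisfies the rank condition everywhere can be approximated by smooth fibrations. To our knowledge it has remained open whether such a map is itself a fiber bundle, and whether its level sets are topological manifolds.

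We answer both questions in the negative. Our example has a three-dimensional solution set and a very large number of equations. It shows that metric regularity and topological stability separate once the equations are merely Lipschitz.

The solution set is a decomposition space of the kind introduced by Bing [4]. The counting of meridian discs follows [5], [24], [1], and [18], and Semmes [23] gave self-similar embeddings of such spaces. The main new step is to cut out such a space by equations whose Jacobians all lie in one convex set of surjections.

## 2. Regularity and Stability Results

Consider the system

$$h(z)=u\qquad\text{and}\qquad g(j,z)\ge v(j)\quad(\forall j\in K),\tag{1}$$

where $z\in\mathbb R^n$, $K$ is a compact subset of a Euclidean space, $h$ is locally Lipschitz, and $g$ is of class $C^1$. The parameters are $u\in\mathbb R^p$ and $v\in C(K,\mathbb R)$, and $M(u,v)$ is the solution set. As in [11], system (1) is *metrically regular* at $z^0\in M(0,0)$ if, for some $c$ and all $(z,u,v)$ near $(z^0,0,0)$,

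$$\operatorname{dist}(z,M(u,v))\le c\max\{\|u-h(z)\|,\ \|(v-g(\cdot,z))^+\|_K\}.$$

The *generalized EMFCQ* holds at $z^0$ if all $J\in\partial h(z^0)$ have rank $p$ and some $\xi$ satisfies $J\xi=0$ for all these $J$ and $D_zg(j,z^0)\xi>0$ for all active $j$. Topological stability in the sense of [16] requires, in particular, that $M(u,0)$ be homeomorphic to $M(0,0)$ for all small $u$.

The idea of the construction is as follows. We collapse to points the components of an intersection of nested solid tori in $\mathbb R^3$. The quotient is not a manifold if the tori wind through one another sufficiently often compared with their number (Lemmas 1 and 2). So the tori must be very long. Yet, in the space of the variables $z$, they must be small flat rings, so that the construction can be repeated inside them.

To achieve this we add coordinates $s$ and $t=\theta s$, where $\theta$ is the height and $s$ is constant on each torus. The tori can then be flattened, but a secant at constant height still reveals $\theta$ as the quotient $t/s$. The direction in which the equations are solved is made to depend on this quotient (Lemma 3). Rapidly growing weights prevent different tori from interfering in a convex combination of Jacobians (Lemma 4).

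A *chain* in a solid torus $P$ is a family of disjoint smooth solid tori $Q_1,\dots,Q_q\subset\operatorname{int}P$ with two properties. Every meridian disc of $P$ meets one of their cores, and after deleting any one torus some meridian disc misses the others. The least number $\omega\ge1$ of points in which a meridian disc meets the cores is the *wrapping number*. An ordinary Antoine necklace is a chain.

Given two sets $E_0,E_1$, we call disjoint meridian discs $D_1,\dots,D_k$ of a solid torus *alternating* if they are numbered in cyclic order, $k$ is even, and $D_i\cap E_{i\bmod2}=\emptyset$ for all $i$.

**Lemma 1.** *For every chain there is an integer $k_0\ge1$ with the following property. Let $E_0,E_1$ be compact subsets of $\bigcup\operatorname{int}Q_a$. If $P$ has $k$ alternating discs, then some $Q_a$ has at least $\omega(k-k_0)/q$ alternating discs.*

*Proof.* The manifold $Y=P\setminus\bigcup\operatorname{int}Q_a$ is irreducible. Indeed, a sphere in $Y$ bounds a ball in $P$. If the ball contained some $Q_a$, we could shrink it off a meridian disc missing the tori outside it, contrary to $\omega\ge1$.

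Choose $k$ alternating discs, transversal to $\bigcup\partial Q_a$, with the fewest circles of intersection. Surgery on an innermost circle shows that all circles are essential on the tori $\partial Q_a$.

Suppose that the circles on some $\partial Q_a$ are not meridians. Compress the discs inside $Q_a$ as long as possible, discarding the spheres that split off. What remains in $Q_a$ consists of boundary-parallel annuli, which can be pushed out. The new discs miss $Q_a$, so they are alternating, and they have fewer circles. Hence all circles are meridians.

Next we show that every component of $Y\cap\bigcup D_i$ meets $\partial P$. Cap off all components by disjoint meridian discs of the $Q_a$. If spheres arise, take an innermost one, coming from a component $F\subset D_i$. Let $C_1$ be the outer boundary circle of $F$ in $D_i$. At $C_1$ a segment of some $Q_a$ enters the ball bounded by the sphere. This segment ends at the next cap, which must belong to another boundary circle $C_2$ of $F$. Replace the annulus between $C_1$ and $C_2$ in $D_i$ by the annulus between them on $\partial Q_a$, pushed slightly into $Q_a$. This reduces the number of circles, a contradiction.

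Thus $D_i$ meets the $Q_a$ in meridian discs only, at least $\omega$ in number, and $F_i=D_i\cap Y$ is connected. By minimality the $F_i$ are incompressible. They are not boundary-parallel, and so they are also boundary-incompressible, because $Y$ is irreducible and bounded by tori [10]. By Haken's finiteness theorem [14, Chapter III], there is $k_0=k_0(Y)$ such that among more than $k_0$ disjoint surfaces of this kind two are parallel.

The $F_i$ divide $Y$ into $k$ gaps. All but $k_0$ gaps lie in a product region between two of the $F_i$: otherwise apply the theorem to the surfaces at which the exceptional gaps begin. A product region has at least $\omega$ annuli on $\bigcup\partial Q_a$, each crossing all its gaps. Hence at least $\omega(k-k_0)$ segments of the tori join discs of different parity. A torus with $k'$ such segments has $k'$ alternating discs. □

From now on $\ell$ is a sufficiently large integer, and

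$$N=\lceil40\log_2\ell\rceil,\quad A=2^N,\quad R=\sqrt N,\quad\Lambda=10N^2,\quad\varepsilon=\ell^{-4}.\tag{2}$$

The letter $C$ denotes absolute constants, $B,B_1,\dots$ depend on $\ell$ only, and $o(1)$ refers to $\ell\to\infty$. The third coordinate in $\mathbb R^3$ is called $\theta$, and $\mathbf i=(1,0,0)$.

Let $\Sigma$ be the boundary of the square $[-1,1]^2\times\{0\}$. Fix a smooth regular neighborhood $T$ of $\Sigma$ lying between its $1/20$- and $1/10$-neighborhoods, and put $P=\Lambda T$. Let $O$ exchange the second and third coordinates. Let $c_1,\dots,c_q$, with $q=8N^2$, be the points of $10\mathbb Z^3$ on $\Lambda\Sigma$ in cyclic order. The maps $\varphi_a(y)=c_a+Oy/\Lambda$ carry $P$ onto disjoint vertical rings $P_a\subset P$.

We now move these rings horizontally, with the height serving as time. At heights $|\theta|\le1/2$ the core of $P_a$ consists of two strands through $c_a\pm\mathbf i$. Ring $a$ can perform two moves about the resting ring $a+1$:

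- In a *twist*, its center slides towards $c_{a+1}$ until the distance is $3$, travels once counterclockwise around the circle of radius $3$ about $c_{a+1}$, and slides back.
- In a *clasp*, its center slides to that circle and follows it to $c_{a+1}+3\mathbf i$. It then travels once counterclockwise around the circle of radius $1$ about $c_{a+1}+2\mathbf i$, and returns the way it came.

Divide $[-1/2,1/2]$ into $2\ell+3$ rounds. In the first and last round all even rings perform a clasp. In the other rounds the odd and the even rings take turns performing a twist, beginning and ending with the odd ones. Different strands always remain at distance at least $1$.

The displacement of ring $a$ depends only on the parity of $a$ and the direction of $c_{a+1}-c_a$. So it has the form $\gamma(\theta)e_a$, where $e_a$ is one of the eight coordinate vectors of $\mathbb R^8$ and $\gamma(\theta)$ is a $3\times8$ matrix with horizontal columns. We take $\gamma$ smooth, with $\gamma=0$ for $|\theta|\ge1/2$, $\|\gamma\|\le C$, and $\|\gamma'\|\le C\ell$. Let $\Phi_a$ be $\varphi_a$ followed by the shear $y\mapsto y+\gamma(\theta)e_a$, and put $Q_a=\Phi_a(P)$.

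**Lemma 2.** *The tori $Q_1,\dots,Q_q$ form a chain in $P$ with $\omega\ge4\ell+4$. Each of them lies in the interior of a 3-cell in $P$.*

*Proof.* The sheared image of $c_a+[-2,2]^3$ is such a cell.

Join the segments $[c_a-\mathbf i,c_a+\mathbf i]$ by arcs to a simple closed plane curve which follows $\Lambda\Sigma$ away from the segments. For even $a$, let the arc connect the two strands that wind around each other in the clasp. View $P$ as the product of an interval and the vertical annulus over this curve.

The cores then have the following diagram on the annulus. Start with $q$ vertical strands. For every twist of ring $a$, insert two crossings between strands $a$ and $a+1$. Close up at the top and bottom by arcs from $a$ to $a+1$ for even $a$. Double this diagram, and replace each doubled closing arc by two caps hooked together with two crossings. All crossings are braid generators of the same sign. Deleting a ring leaves a vertical line free.

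For the lower bound we use the Kauffman bracket, following [12] and [20]. It is the sum, over all ways of smoothing the crossings, of the terms $X^{b'-b}(-X^2-X^{-2})^cZ^e$. Here $b'$ and $b$ count horizontal and vertical smoothings, and $c$ and $e$ count inessential and essential circles. Up to a factor $\pm X^r$ it is an isotopy invariant of links in $P$. Some diagram of our link meets a vertical line in $\omega$ points, so the degree in $Z$ is at most $\omega$.

Smooth all crossings horizontally. The undoubled diagram then has $2\ell+2$ essential circles, and one small circle in each twist. Our diagram has two parallel copies of each of these, and one small circle in each clasp. Every crossing joins two different circles. Hence a state with $b\ge1$ vertical smoothings has at most $b-2$ more circles than the horizontal state. If it also has $4\ell+4$ essential circles, its degree in $X$ is therefore smaller. Thus the coefficient of $Z^{4\ell+4}$ is nonzero. □

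Next we write down equations for one generation of rings. We need some smooth auxiliary functions.

- The cutoff $\chi$ is nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
- The function $\eta$ is odd, bounded, and nondecreasing. It is the identity on $[-1,1]$, and $\eta'$ is nonincreasing on $[0,\infty)$. It acts componentwise on vectors.
- The function $\varrho\ge0$ on $\mathbb R^3$ vanishes within distance $\Lambda/40$ of $\Lambda\Sigma$, is at least $4$ outside $\operatorname{int}P$, tends to infinity, and satisfies $|\nabla\varrho|\le C/\Lambda$.
- The map $\sigma:\mathbb R^3\to\mathbb R^8$ equals $e_a$ on the sheared $1/5$-neighborhood of the core of $P_a$, and vanishes outside the sheared $3/10$-neighborhoods.
- The function $b:\mathbb R^3\to[0,1]$ equals $1$ on the sheared $3/20$-neighborhoods, and vanishes outside the sheared $1/5$-neighborhoods.

The maps $\sigma$ and $b$ are bounded by $1$. Their horizontal derivatives are bounded by $C$, and their vertical derivatives by $C\ell$.

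Finally, let $m=m_0^N$, where $m_0=1$ on $[0,1]$, $0\le m_0'\le2$, and $\min\{d,A\}\le m_0(d)\le A$ for $d\ge2$. Since $m_0(4d)\ge\min\{2m_0(d),A\}$ for $d\ge1$, we have

$$m(d)\ge A\quad(d\ge2),\qquad m'\le2Nm,\qquad m'(d)\le2N\,m(4d)/A.\tag{3}$$

For $y=(y_1,y_2,\theta)$, $f=(s,t)\in\mathbb R^8\times\mathbb R^8$, and $d\ge\varrho(y)$ put

$$x=y+\gamma(\theta)s,\qquad\tau=t-\theta s,\qquad\psi=\ell^3\big[6R\,\eta(\tau/6R)-b(x)\,\varepsilon\,\eta(\tau/\varepsilon)\big],$$

$$\zeta=\chi(2d)\chi(|f|/R),\qquad\kappa=\chi(d/2)\chi(|s|/4R),\qquad\bar m=A^N-(A^N-m(d))\chi(|s|/2R),$$

and define

$$H(y,f,d)=\big(\bar m\,s-\zeta\sigma(x)-\theta\kappa\psi,\ \ t-\theta\zeta\sigma(x)+\kappa\psi\big).\tag{4}$$

Note that $\bar m\ge m(d)$. Write $\Delta f=(A^Ns,t)$. With $\theta=x_3$, the map

$$\Gamma(x)=\big(x-\gamma(\theta)\sigma(x),\ \sigma(x),\ \theta\sigma(x)\big)$$

embeds $\mathbb R^3$ in the $(y,f)$-space. It carries $Q_a$ onto the flat ring $\{y\in P_a,\ f=(e_a,\theta e_a)\}$.

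**Lemma 3.** *The map $H$ has the following properties, where $\lambda=(\alpha,\beta)\in\mathbb R^8\times\mathbb R^8$ is arbitrary.*

1. *$H-\Delta f$ and $DH$ are bounded by a constant $B_1$, and $H=\Delta f$ for $d\ge A$. Further, $\|\partial_yH\|+\|\partial_tH\|\le\ell^4$ and $|\partial_dH|\le\ell^4+4Rm'(d)$, with $\partial_dH=0$ unless $1/2\le d\le A$.*
2. *$H=0$ if $(y,f)\in\Gamma(\mathbb R^3)$ and $d=\varrho(y)$. If $y\in P_a$, $d\le1/2$, and $|f-(e_a,\theta e_a)|\le\varepsilon/4$, then $H=f-(e_a,\theta e_a)$.*
3. *$\langle\lambda,\partial_fH\,\lambda\rangle\ge(\bar m/2-C)|\alpha|^2+|\beta|^2/2$.*
4. *There is a vector $\pi(\lambda)\in\mathbb R^3$ with $|\pi(\lambda)|\le C|\alpha|$, independent of $(y,f,d)$, such that*
$$\langle\lambda,\ \partial_yH\,\pi(\lambda)+\partial_fH\,\lambda+\partial_dH\,\delta\rangle\ge\tfrac23|\lambda|^2\qquad\text{whenever }|\delta|\le N^{-7/4}|\alpha|.$$

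*Proof.* We have $|\psi|\le CR\ell^3$. Where $\kappa\ne0$, we have $|\theta|\le\Lambda$ and $|s|\le8R$. Where $\sigma(x)\neq0$ or $b(x)\neq0$, we have $|\theta|\le2$. Assertion 1 follows by differentiation.

On $\Gamma(\mathbb R^3)$ we have $\tau=\psi=0$ and $s=\sigma(x)$, and $\varrho(y)=0$ wherever $\sigma(x)\ne0$. In the second situation of assertion 2, $|\tau|\le\varepsilon$ and $x$ lies within horizontal distance $C\varepsilon$ of $Q_a$. Hence $b=\zeta=\bar m=1$, $\sigma=e_a$, and $\psi=0$. This proves assertion 2.

Let a dot denote the derivative in a direction $(\dot y,\lambda,\delta)$, where $\dot y$ is horizontal, $|\dot y|\le C|\alpha|$, and $|\delta|\le N^{-7/4}|\alpha|$. Then $\dot\tau=\beta-\theta\alpha$, and $\dot x=\dot y+\gamma(\theta)\alpha$ is horizontal with $|\dot x|\le C|\alpha|$. Since $\bar m$ is nondecreasing in $|s|$,

$$\langle\lambda,\dot H\rangle\ge\bar m|\alpha|^2+|\beta|^2-4Rm'(d)|\alpha||\delta|-\langle\alpha+\theta\beta,\dot\zeta\sigma+\zeta\dot\sigma\rangle+\langle\dot\tau,\dot\kappa\psi+\kappa\dot\psi\rangle.$$

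Four of these terms are $o(1)(\bar m|\alpha|^2+|\beta|^2)$:

- The term with $m'$ is at most $8N^{-1/4}\bar m|\alpha|^2$, by (3).
- The term with $\dot\zeta$ is small because $|\dot\zeta|\le C|\lambda|/R+C|\delta|$.
- The term with $\dot\kappa$ is at most $\ell^4|\alpha||\lambda|$. It occurs only where $d\ge2$ or $|s|\ge4R$, and there $\bar m\ge A\ge\ell^{40}$.
- The part of $\dot\psi$ containing $\dot b$ contributes at most $C\ell^3\varepsilon|\lambda|^2$.

The rest of $\dot\psi$ is $\ell^3\dot\tau$ multiplied by a nonnegative diagonal matrix. Where $\zeta\dot\sigma\ne0$, we have $b=0$, $\kappa=1$, and $|\tau|\le6R$, so this matrix is the identity. Therefore

$$\langle\lambda,\dot H\rangle\ge(1-o(1))(\bar m|\alpha|^2+|\beta|^2)+\min\{0,\ \ell^3|\dot\tau|^2-C|\lambda||\dot x|\}.\tag{5}$$

For $\dot y=0$ and $\delta=0$ this gives assertion 3. For assertion 4 let $\gamma^k$ be the columns of $\gamma$, and take

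$$\dot y=\pi(\lambda)=-\sum_{k:\ \alpha_k\ne0}\alpha_k\,\gamma^k(\beta_k/\alpha_k).$$

Then $\dot x=\sum\alpha_k\big(\gamma^k(\theta)-\gamma^k(\beta_k/\alpha_k)\big)$, whence $|\dot x|\le C\ell|\dot\tau|$. The last term of (5) is thus at least $-C|\lambda|^2/\ell$. □

We now combine many generations. Let finitely many disjoint *roots* $\iota_j(P)$ be given, where each $\iota_j$ is $\rho$ times a permutation matrix followed by a translation. Fix $L\ge1$. A *node* is a word $w=ja_1\cdots a_l$ with $0\le l\le L$, and it is a *leaf* if $l=L$. Its *ancestors* are its proper initial segments. Put

$$\varphi_w=\iota_j\varphi_{a_1}\cdots\varphi_{a_l},\quad\Phi_w=\iota_j\Phi_{a_1}\cdots\Phi_{a_l},\quad P_w=\varphi_w(P),\quad Q_w=\Phi_w(P),\quad r_w=\rho\Lambda^{-l}.$$

Let $V$ be the space of vectors $f=(f_w)$ with one component $f_w=(s_w,t_w)\in\mathbb R^{16}$ for each node other than a leaf. The spaces $V$ and $\mathbb R^3\times V$ carry the maximum norm, and $\Delta$ acts on each component. A *background* is a smooth map $G:\mathbb R^3\to V$ which has constant $s$-components, is constant on each root, and satisfies $\|DG\|\le\ell$.

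**Lemma 4.** *There is a constant $B$, independent of the roots, of $\rho$, and of $L$, for which the following holds. There is a convex set $\mathcal A$ of linear maps $J:\mathbb R^3\times V\to V$, containing $(y,f)\mapsto\Delta f$, such that $\|J\|\le B$ and $J$ maps the ball of radius $B$ onto a superset of the unit ball. For every background $G$ there are a smooth map $H^G:\mathbb R^3\times V\to V$ and a proper continuous injection $\Xi:\mathbb R^3\to(H^G)^{-1}(0)$ with these properties:*

1. *$DH^G\in\mathcal A$ everywhere, and $\|H^G(y,f)-\Delta(f-G(y))\|\le B\rho$.*
2. *$\Xi(x)=(x,G(x))$ outside the roots. Each root is mapped to points $(y,f)$ with $y$ in that root and $\|f-G(y)\|\le B\rho$.*
3. *For each leaf $w$ there is an affine map $\Pi_w$, with constant $s$-components and $\|D\Pi_w\|\le1$, such that $\Xi\Phi_w=(\varphi_w,\Pi_w\varphi_w)$ on $P$. No other point of $\Xi(\mathbb R^3)$ satisfies $y\in P_w$ and $\|f-\Pi_w(y)\|\le\varepsilon r_w/20$.*

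*Proof.* Let $f_w^0$ be the value of the component $G_w$ on the root of $w$. Put $\hat y_w=\varphi_w^{-1}(y)$ and $\hat f_w=(f_w-f_w^0)/r_w$, and let $\theta_w$ be the third coordinate of $\hat y_w$. Define $d_w=\varrho(\hat y_w)$ if $w$ has no ancestor. For $w=ia$, the child $a$ of a node $i$, define

$$d_w=\varrho(\hat y_w)+\nu_w+4d_i,\qquad\nu_w=2-2\chi\big(8\,|\hat f_i-(e_a,\theta_ie_a)|/\varepsilon\big).$$

The components of $H^G$ are

$$H^G_w(y,f)=r_wH(\hat y_w,\hat f_w,d_w)-(G_w(y)-f_w^0).\tag{6}$$

Let $\mathcal A$ be the convex hull of all derivatives of all $H^G$. Taking $G=0$ and $y$ far away shows that $\mathcal A$ contains $(y,f)\mapsto\Delta f$. The estimate in property 1 follows from Lemma 3. That lemma also gives, by induction along the ancestors:

(F) If $d_w<2$, then $y\in P_w$, and $H_i^G=r_i\big(\hat f_i-(e_a,\theta_ie_a)\big)$ for each ancestor $i$ of $w$, where $a$ is the letter following $i$ in $w$.

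*The zero set.* Start from $x\mapsto(x,G(x))$ and treat the nodes by increasing length. When $w$ is reached, $Q_w$ is mapped onto a flat ring over $P_w$, on which $d_w=\varrho(\hat y_w)$. Reparametrize it by setting $(\hat y_w,\hat f_w)=\Gamma(\Phi_w^{-1}x)$, while all other components of $f$ remain the same affine functions of $y$. This creates the flat rings of the children of $w$. Their $t$-components are constants plus single coordinates of $y$, or constants, so their slope is at most $1$.

No other point of the image has $\nu_{wa}<2$ and $y\in P_{wa}$. Indeed, at such a point $\hat s_w\ne0$, so the point comes from $Q_w$. Its $\Gamma$-parameter $\hat y_w+\gamma(\theta_w)\hat s_w$ lies within horizontal distance $C\varepsilon$ of $Q_a$. There $\sigma=e_a$, so the parameter belongs to $Q_a$.

The equations of the nodes treated earlier remain satisfied. The equation $H_w^G=0$ holds on the image of $Q_w$ by Lemma 3. On the rest of the image $d_w\ge2$ and $\hat s_w=0$, and either $\hat t_w=0$ or $d_w\ge4$, so it holds there too. Since $\Gamma$ is injective, so is the new map. This proves properties 2 and 3.

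*Surjectivity.* Write $J\in\mathcal A$ as $\mathbb E\,DH^G(z)$, the mean for a finitely supported distribution of pairs $(G,z)$. The $w$-component of $DH^G(z)(\dot y,\dot f)$ is

$$\partial_yH\,\dot y_w+\partial_fH\,\dot f_w+\partial_dH\,\delta_w-DG_w(y)\dot y,\tag{7}$$

where $\dot y_w=r_wD\varphi_w^{-1}\dot y$ is a permutation of $\dot y$, and $\delta_w=r_wDd_w(\dot y,\dot f)$. For an ancestor $i$ of $w$, followed by the letter $a$, put $n_i=\dot f_i-(0,(\dot y_i)_3e_a)$. The recursion for $d_w$ gives a geometric series with ratio $4/\Lambda$, so

$$|\delta_w|\le C|\dot y|/\Lambda+C\ell^4\max_i|n_i|.\tag{8}$$

In particular $\|J\|\le B$.

Let $\mu_w$ be the mean of the weight $\bar m$ in $H_w^G$. By Lemma 3 there is an absolute constant $C_0$ such that $\mu_w>C_0$ implies $\langle\lambda,\mathbb E\partial_fH\,\lambda\rangle\ge|\lambda|^2/2$. Call $w$ *critical* if $\mu_w\le C_0$. If $w$ and $w'$ are incomparable, then $P_w\cap P_{w'}=\emptyset$. Thus $\max\{d_w,d_{w'}\}\ge2$ everywhere, and $\mu_w+\mu_{w'}\ge A$. So all critical nodes lie on one branch.

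Fix a right-hand side of norm at most $1$. If no node is critical, put $\dot y=0$. Otherwise let $w$ be the longest critical node. We first solve the equations of $w$ and of its ancestors $i$. By (3) and $d_w\ge4d_i$,

$$\operatorname{Prob}(d_w\ge2)\le C_0/A,\qquad\mathbb E\,m'(d_i)\le2NC_0/A.$$

On the event $d_w<2$, expression (7) for the node $i$ equals $n_i$, by (F). Hence the $i$-component of $J(\dot y,\dot f)$ has the form $J_in_i+\mathcal E_i$, where $J_i=\mathbb E\partial_fH$ and $\mathcal E_i$ is linear in $\dot y$ and in the $n_{i'}$ of the ancestors of $i$. By Lemma 3, (8), and $A\ge\ell^{40}$,

$$\langle\lambda,J_i\lambda\rangle\ge|\lambda|^2/2,\qquad|\mathcal E_i|\le\ell^{-31}\big(|\dot y|+\max_{i'}|n_{i'}|\big).\tag{9}$$

So, for every $\dot y$, the equations of the ancestors have a unique solution. It is the sum of a fixed vector of norm at most $C$ and a vector linear in $\dot y$ with $\max|n_i|\le\ell^{-30}|\dot y|$.

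Substituting the linear part into the $w$-component of $J$ gives a linear map $\tilde J(\dot y,\dot f_w)$. For given $\lambda$ choose $\dot f_w=\lambda$ and $\dot y_w=\pi(\lambda)$. By (8), $|\delta_w|\le C|\alpha|/\Lambda\le N^{-7/4}|\alpha|$ at every point. The term $DG_w$ in (7) occurs only when $d_w\ge4$, so its mean has norm at most $C\ell/A$. Assertion 4 of Lemma 3 now yields

$$\langle\lambda,\tilde J(\dot y,\dot f_w)\rangle\ge|\lambda|^2/2.$$

By the separation theorem, $\tilde J$ maps a ball of radius $C$ onto a superset of the unit ball. We have thus solved the equations of $w$ and its ancestors, with a bound depending on $\ell$ only.

In either case $\dot y$ is now fixed, and no remaining node is critical. We solve for the remaining $\dot f_w$ by increasing length. By (7) and (8),

$$|\dot f_w|\le B_2+B_2\operatorname{Prob}(1/2\le d_w\le A)\max_i|\dot f_i|,$$

where $i$ runs over the ancestors of $w$. Along a branch $d_w$ grows by a factor of at least $4$ in each step. Hence these probabilities sum to at most $N$ along any branch, and $|\dot f_w|\le B_3e^{B_2N}$. □

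**Theorem 1.** *There exist an integer $p$, a Lipschitz map $h:\mathbb R^{p+3}\to\mathbb R^p$, and a Cantor set $S\subset h^{-1}(0)$ such that:*

1. *Every matrix in the closed convex hull of $\bigcup_z\partial h(z)$ has rank $p$.*
2. *$h$ is $C^\infty$ outside $S$ and linear outside a compact set.*
3. *For $u\ne0$, the set $h^{-1}(u)$ is a smooth manifold homeomorphic to $\mathbb R^3$.*
4. *No point of $S$ has a neighborhood in $h^{-1}(0)$ which is a topological manifold, with or without boundary.*

*Proof. Choice of the data.* Fix $\ell$ so large that Lemmas 3 and 4 hold and $\ell\ge q$. For arbitrarily small $\rho$, the torus $P$ contains an Antoine chain of $q_0=q_0(\rho)$ copies of $\rho P$ with permuted axes. Place them along $\Lambda\Sigma$, alternately horizontal and vertical, with horizontal copies at the corners and mutual distances at least $\rho\Lambda/C$.

Apply each of the six permutation matrices to $P$ and its chain, and translate the results to make them disjoint. We call them the six *models*. The $6q_0$ small tori are the roots for Lemma 4. Below, $\rho$ is fixed in terms of $\ell$ alone. After that we choose $L$ with $2^L\ge2q_0$ and put $p=\dim V$.

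Let $\mathcal A'$ be the closed $1/(2B)$-neighborhood of $\mathcal A$. It is a compact convex set of surjections. If $F$ is smooth and $DF\in\mathcal A'$ everywhere, then $DF$ has a bounded smooth right inverse $DF^+$. The flow of $-DF^+(F-u)$ retracts the whole space onto $F^{-1}(u)$. Thus $F^{-1}(u)$ is a connected 3-manifold, and

$$\operatorname{dist}(z,F^{-1}(u))\le c\,\|F(z)-u\|,\tag{10}$$

with $c$ depending only on $\mathcal A'$. Lifting constant vector fields shows that all level sets are diffeomorphic. By invariance of domain, every proper continuous injection $\mathbb R^3\to F^{-1}(0)$ is a homeomorphism.

*The iteration.* Let $\delta_0\le\varepsilon/20$ be a small number, to be fixed below. A *tube* is a set

$$U=\{(y,f):y\in\varphi(P),\ \|f-\Pi(y)\|\le\delta_0r\}.$$

Here $\varphi$ is $r$ times a permutation matrix followed by a translation, and $\Pi$ is affine, with constant $s$-components and $\|D\Pi\|\le1$. The graph of $\Pi$ over $\varphi(P)$ is the *sheet* of $U$.

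We construct smooth maps $h_i$ with $Dh_i\in\mathcal A'$, homeomorphisms $\Xi_i:\mathbb R^3\to h_i^{-1}(0)$, and finite families of tubes with disjoint projections $\varphi(P)$. Each tube $U$ of stage $i$ will satisfy:

- $Dh_i\in\mathcal A$ on $U$, and $h_i^{-1}(0)\cap U$ is the sheet.
- $\Xi_i\Phi_U=(\varphi,\Pi\varphi)$ on $P$, for a smooth embedding $\Phi_U$ of $P$ onto a solid torus $Q_U\subset\mathbb R^3$.

Start with $h_0(y,f)=\Delta f$, $\Xi_0(x)=(x,0)$, and the tube over $P$ with $\Pi=0$.

Consider a tube $U$ of stage $i$. Scaling the arguments and the values of a map by the same factor does not change its derivatives. After a translation and such a scaling, we may therefore assume that $r=1$ and that $\varphi(P)$ is one of the models. Choose bump functions $\chi_j$ with disjoint supports, equal to $1$ on the roots and supported within distance $\rho\Lambda/C$ of them. With $y_j$ a point of the $j$th root,

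$$G(y)=\Pi(y)+\sum_j\chi_j(y)\big(\Pi(y_j)-\Pi(y)\big)$$

is a background with $\|DG\|\le C$ and $\|G-\Pi\|\le C\Lambda\rho$.

Let $n(y,f)$ be an $\ell^{k}$-norm of $f-\Pi(y)$, with $k$ even and so large that this norm is at most twice the maximum norm. Since $h_i$ vanishes on the sheet, Lemma 4 gives $\|H^G-h_i\|\le B_4(n+\rho)$ on $U$.

Put $\vartheta=\vartheta_1(y)\vartheta_2(n)$, with smooth cutoffs taking values in $[0,1]$. The first is supported in the interior of the model, equals $1$ within distance $\Lambda/40$ of its core, and has gradient at most $C$. The second equals $1$ for $n\le\delta_1$, vanishes for $n\ge\delta_0/2$, and satisfies $|\vartheta_2'(n)|\le\delta_0/n$. Such a function exists if $\delta_1$ is small in terms of $\delta_0$. On $U$ define

$$h_{i+1}=(1-\vartheta)h_i+\vartheta H^G.$$

Its derivative differs from a convex combination of elements of $\mathcal A$ by at most

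$$\|H^G-h_i\|\,\|D\vartheta\|\le CB_4(\delta_0+\rho+\rho/\delta_1).$$

Choose first $\delta_0$, then $\delta_1$, and then $\rho$, so that this is at most $1/(2B)$. These choices depend on $\ell$ only, because $B$ and $B_4$ do.

The new tubes in $U$ are those given by $(\varphi_w,\Pi_w)$, for the leaves $w$ in the model. Decreasing $\rho$ if necessary, we have $\vartheta=1$ near these tubes, and also near all points $\Xi(x)$, $x$ in the model, that do not lie on the old sheet. Hence $h_{i+1}$ vanishes on the $\Xi$-image of the model. Put $\Xi_{i+1}=\Xi\varphi\Phi_U^{-1}$ on $Q_U$.

Do this for every tube, and change nothing elsewhere. Then $\Xi_{i+1}$ is a proper continuous injection into $h_{i+1}^{-1}(0)$, hence a homeomorphism. Lemma 4 gives the required properties of the new tubes. The new tori in $Q_U$ arise from one Antoine chain followed by $L$ generations of the chain of Lemma 2.

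*The limit.* The diameters of the tubes decrease geometrically. Thus $h_i\to h$ and $\Xi_i\to\Xi_\infty$ uniformly, and the nested tubes intersect in a Cantor set $S\subset h^{-1}(0)$. Outside the tubes of stage $i$ we have $h=h_i$, which gives assertion 2. The derivatives of all mollifications of $h$ lie in $\mathcal A'$. Hence so does $Dh$ wherever it exists, which gives assertion 1. For $u\ne0$ and large $i$, neither $h$ nor $h_i$ takes the value $u$ in a tube of stage $i$. Then $h^{-1}(u)=h_i^{-1}(u)$, and assertion 3 follows.

The map $\Xi_\infty:\mathbb R^3\to h^{-1}(0)$ is proper and onto. The preimage of a point of $S$ is the intersection of a nested sequence of tori $Q_U$, and all other preimages are single points. By Lemma 2 each preimage is *cellular*, that is, an intersection of 3-cells each lying in the interior of the preceding one.

*The zero set is not a manifold.* Suppose that a point of $S$ has a manifold neighborhood. This manifold has dimension three. It has no boundary, since the boundary would be a surface contained in $S$. It contains $\Xi_\infty(Q_U)$ for some tube $U$.

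We use the theorem of Armentrout [2], see also [26]: a proper surjection between 3-manifolds without boundary, all of whose point preimages are cellular, can be approximated by homeomorphisms in the majorant topology. Apply it to $\Xi_\infty$ on $\operatorname{int}Q_U$. Since $\Xi_\infty$ is injective near $\partial Q_U$, sufficiently fine approximations extend to homeomorphisms $Q_U\to\Xi_\infty(Q_U)$.

Let $k_0$ satisfy Lemma 1 for both of our chains, and take $k=4q_0k_0$ disjoint meridian discs $D_i$ of $Q_U$. Fix one approximation $\Psi_1$. The sets $\Psi_1(D_i)$ have positive mutual distances. Hence, for a much finer approximation $\Psi_2$, no point preimage of $\Xi_\infty$ meets two of the meridian discs $\Psi_2^{-1}\Psi_1(D_i)$. By compactness there is a generation in which no torus meets two of these discs. By the approximation theorems of three-dimensional topology [21], we may take the discs to be smooth.

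Label a torus of that generation $0$ if it misses all even discs, and $1$ otherwise. Let $E_0$ and $E_1$ be the unions of the tori of the next generation that lie in tori labeled $0$ and $1$, respectively. Our $k$ discs are then alternating.

Now apply Lemma 1 generation by generation. An Antoine chain turns at least $4q_0k_0$ alternating discs into at least $2k_0$. Since $\omega\ge4q$, the chain of Lemma 2 at least doubles any number that is at least $2k_0$. After $L$ generations we are back at $2^{L+1}k_0\ge4q_0k_0$ discs or more. So some labeled torus has alternating discs of both parities. The chain inside it lies entirely in $E_0$ or entirely in $E_1$, and is therefore missed by one of these meridian discs. This contradicts the definition of a chain. □

**Theorem 2.**

1. *There is a system (1), with $h$ Lipschitz and $g$ affine in $z$, such that $M(0,0)$ is compact and both the generalized EMFCQ and metric regularity hold at each of its points, but $M(u,0)$ is not homeomorphic to $M(0,0)$ for any small $u\ne0$. At some feasible points no continuous change of coordinates makes the equations linear of rank $p$.*
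2. *There is a Lipschitz map from a flat $(p+3)$-torus onto a flat $p$-torus which satisfies Clarke's maximal rank condition everywhere and is not a topological fiber bundle.*

*Proof.* Take $h$ from Theorem 1, and choose $R_0$ such that $h=\Delta f$ for $|z|\ge R_0-1$. Let $K$ be the unit sphere of $\mathbb R^{p+3}$ and $g(j,z)=R_0-\langle j,z\rangle$. Then $M(u,0)$ is the part of $h^{-1}(u)$ in the ball of radius $R_0$.

At interior points of the ball no inequality is active. There the generalized EMFCQ is assertion 1 of Theorem 1, and metric regularity follows from (10) by passing to the limit. Near feasible points on the sphere $h$ is linear. There $\xi=-z$ verifies EMFCQ, and metric regularity follows from [11, Theorem 1].

For small $u\ne0$ the set $M(u,0)$ is a smooth manifold with boundary, whereas $M(0,0)$ is not a manifold. Coordinates in which $h$ is linear of rank $p$ near a point of $S$ would contradict assertion 4 of Theorem 1.

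Finally, extend the compactly supported map $h-\Delta f$ periodically with period $2R_0$ in all variables, and add $\Delta f$. The result induces a map

$$\mathbb R^{p+3}/2R_0\mathbb Z^{p+3}\to\mathbb R^p/2R_0\Delta\mathbb Z^p$$

whose generalized Jacobians lie in $\mathcal A'$. Its fiber over $0$ is not a manifold, and all its other fibers are. □

## 3. Concluding Remarks

By Theorem 2, the link between metric regularity and topological stability given by [11] and [16] does not extend to Lipschitz equations. It fails already for constant perturbations of the right-hand side. Neither does the epigraph representation of [11] extend, even with merely continuous coordinates. Theorem 2 also shows that the approximation in Kondo's theorem [19] cannot be dispensed with.

Three is the smallest dimension of the level sets for which Theorem 1 can hold. Indeed, let a Lipschitz map $h:\mathbb R^n\to\mathbb R^p$ satisfy assertion 1 of that theorem. Separation and a partition of unity give a smooth map $\xi$ on the unit sphere of $\mathbb R^p$ with $\langle\lambda,J\xi(\lambda)\rangle\ge1$ for all $J$ in the hull. Along the flow of $-\xi\big((h-u)/|h-u|\big)$, the quantity $|h-u|$ decreases at rate at least one. Hence the trajectory of $z$ reaches $h^{-1}(u)$ in time at most $|h(z)-u|$, at a point depending continuously on $(z,u)$. This provides a path lifting function, so $h$ is a Hurewicz fibration. By Raymond's theorem [27], the fibers of a Hurewicz fibration $\mathbb R^n\to\mathbb R^p$ are generalized $(n-p)$-manifolds. Generalized manifolds of dimension at most two are manifolds.

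We have not estimated $p$, and we do not know whether there are examples with few equations or with $n-p\ge4$. Our construction uses infinitely many scales, and it makes no statement about piecewise smooth data such as the complementarity constraints of [15].

## References

1. Ancel FD, Starbird MP (1989) The shrinkability of Bing–Whitehead decompositions. Topology 28:291–304
2. Armentrout S (1971) Cellular Decompositions of 3-Manifolds that Yield 3-Manifolds. Mem Amer Math Soc 107
3. Auslender A (1984) Stability in mathematical programming with nondifferentiable data. SIAM J Control Optim 22:239–254
4. Bing RH (1957) A decomposition of $E^3$ into points and tame arcs such that the decomposition space is topologically different from $E^3$. Ann of Math 65:484–500
5. Bing RH (1962) Point-like decompositions of $E^3$. Fund Math 50:431–453
6. Borwein JM (1986) Stability and regular points of inequality systems. J Optim Theory Appl 48:9–52
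7. Clarke FH (1983) Optimization and Nonsmooth Analysis. Wiley, New York
8. Denkowski MP (2016) On Yomdin's version of a Lipschitz implicit function theorem and the geometry of medial axes. arXiv:1610.07905
9. Guddat J, Jongen HT, Rückmann J (1986) On stability and stationary points in nonlinear optimization. J Austral Math Soc Ser B 28:36–56
10. Hatcher A (2007) Notes on Basic 3-Manifold Topology. Cornell University
11. Henrion R, Klatte D (1994) Metric regularity of the feasible set mapping in semi-infinite optimization. Appl Math Optim 30:103–109
12. Hoste J, Przytycki JH (1995) The $(2,\infty)$-skein module of Whitehead manifolds. J Knot Theory Ramifications 4:411–427
13. Izmailov AF (2001) On a problem of existence of a nondegenerate subspace for a convex compact family of epimorphisms (in Russian). In: Theoretical and Applied Problems of Nonlinear Analysis. Computing Center RAS, Moscow
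14. Jaco W (1980) Lectures on Three-Manifold Topology. American Mathematical Society, Providence
15. Jongen HT, Rückmann J-J, Shikhman V (2009) On stability of the feasible set of a mathematical problem with complementarity problems. SIAM J Optim 20:1171–1184
16. Jongen HT, Twilt F, Weber GW (1992) Semi-infinite optimization: structure and stability of the feasible set. J Optim Theory Appl 72:529–552
17. Jourani A, Thibault L (1990) Approximate subdifferential and metric regularity: the finite-dimensional case. Math Programming 47:203–218
18. Kasprowski D, Powell M (2014) Shrinking of toroidal decomposition spaces. Fund Math 227:271–296
19. Kondo K (2022) Approximations of Lipschitz maps via Ehresmann fibrations and Reeb's sphere theorem for Lipschitz functions. J Math Soc Japan 74:521–548
20. Lickorish WBR, Thistlethwaite MB (1988) Some links with non-trivial polynomials and their crossing-numbers. Comment Math Helv 63:527–539
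21. Moise EE (1977) Geometric Topology in Dimensions 2 and 3. Springer, New York
22. Robinson SM (1976) Stability theory for systems of inequalities, part II: differentiable nonlinear systems. SIAM J Numer Anal 13:497–513
23. Semmes S (1996) Good metric spaces without good parameterizations. Rev Mat Iberoamericana 12:187–275
24. Sher RB (1967) Toroidal decompositions of $E^3$. Fund Math 61:225–241
25. Shikhman V (2012) Topological Aspects of Nonsmooth Optimization. Springer, New York
26. Siebenmann LC (1972) Approximating cellular maps by homeomorphisms. Topology 11:271–294
27. Raymond F (1965) Local triviality for Hurewicz fiberings of manifolds. Topology 3:43–57
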